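# THE COLUMN GENERATION BOUND FOR ASYMMETRIC METRIC MULTIPLE-DEPOT VEHICLE SCHEDULING WITH UNLIMITED FLEETS HAS A NEARLY LOGARITHMIC WORST-CASE GAP

Claude

*Autonomous unpublished manuscript*

We study the worst case of the column generation bound for the multiple-depot vehicle scheduling problem when fleets are unlimited, compatibility is transitive, and the costs satisfy the triangle inequality without being symmetric. We construct instances with $m$ depots, and equally many trips, whose optimal cost exceeds the bound by a factor $\Omega(\log m/\log\log m)$. This is within a factor $O(\log\log m)$ of the worst case for arbitrary set covering problems with as many rows. We also prove that the ratio is always $O(\log m)$ in this class, whatever the number of trips. Finally, for every $\varepsilon>0$, no bound computable in polynomial time guarantees a ratio $O((\log m)^{1-\varepsilon})$ in this class, unless NP has randomized quasi-polynomial algorithms.

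*Subject classifications:* Transportation, scheduling, vehicles: multiple depots. Programming, integer: integrality gaps.

---

In the multiple-depot vehicle scheduling problem (**MDVSP**), $n$ timetabled trips must be performed by vehicles housed at $m$ depots. An ordered pair of trips is *compatible* if a vehicle that finishes the first can reach the second in time. A *duty* leaves a depot, performs a nonempty sequence of compatible trips, and returns to the same depot. Its cost is the sum of the costs of its arcs. We seek duties of minimum total cost that perform every trip exactly once and use at most $r_k$ vehicles from the $k$th depot.

The problem is a network flow problem for $m=1$ and is NP-hard for $m\ge2$ (Bertossi, Carraresi and Gallo 1987). Carpaneto et al. (1989) proposed an additive lower bound. Ribeiro and Soumis (1994) showed that it is dominated by the linear relaxation of a set partitioning model, which they solved by column generation. They proved that the additive bound can be arbitrarily bad in general, and that it is at least half the optimum under symmetric travel times. They did not determine the worst case of the column generation bound. Its average gap on their basic test set was below 0.001%. They attributed this in part to a property that general set partitioning problems lack: trips that are compatible in pairs can all be performed by one vehicle.

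Bramel and Simchi-Levi (1997) gave a probabilistic explanation of similarly small gaps in routing with time windows. For the asymmetric multiple-depot traveling salesman problem, which has no timetable, Christalla and Traub (2026) obtained a constant-factor approximation. For general set covering with $n$ rows, the ratio between the integer and linear optima is at most $1+\ln n$ (Chvátal 1979), and $\ln n$ is the threshold of approximability (Feige 1998).

We ask how much the structure of **MDVSP** can guarantee when depot capacities play no role and the costs obey the triangle inequality. We know of no published unbounded ratio for this case. We show that it is almost as bad as general set covering, and we determine its worst-case ratio up to a factor $O(\log\log m)$.

Section 1 gives the model and states an embedding of hypergraph covering into **MDVSP**. Section 2 constructs the instances, and Section 3 analyzes them. Section 4 derives the limits on the column generation bound and on all polynomial-time bounds. Section 5 proves the $O(\log m)$ guarantee. Conclusions follow in the last section.

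## 1. MODEL FORMULATION AND AN EMBEDDING THEOREM

We call an instance *metric* if the following conditions hold.

1. A cost $c_{uv}\ge0$ is given for every ordered pair of trips or depots, compatible or not, with $c_{uu}=0$ and $c_{uw}\le c_{uv}+c_{vw}$.
2. Compatibility is a strict partial order.

Symmetry is not required. Fleets are *unlimited* if $r_k\ge n$ for all $k$. The capacity constraints are then redundant. Writing $c_p$ for the cost of duty $p$, the set partitioning model becomes the following.

**Problem MDVSP**

$$\text{Minimize }\sum_p c_py_p\quad\text{subject to}\quad\sum_{p\ni v}y_p=1\ \text{ for every trip }v,\qquad y_p\in\{0,1\}.$$

Let $z_{\rm OPT}$ be its optimal value. The column generation bound $z_{\rm CG}$ is the value of its linear relaxation. It equals the value of a multicommodity flow relaxation (Ribeiro and Soumis, Theorem 3), and so can be computed in polynomial time.

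In a metric instance, deleting trips from a duty preserves feasibility and does not increase its cost. Hence neither value changes if the equations are replaced by $\sum_{p\ni v}y_p\ge1$ and the variables are allowed to exceed one. We use this fact freely.

Let $s=2^h$ with $h\ge1$, and let $q\ge2$. An *$(s,q)$-hypergraph* $H$ has vertices $(j,a)$, where $1\le j\le s$ and $1\le a\le q-1$. The vertices with first coordinate $j$ form its $j$th *part*. It has at least one edge. Each edge is given by a nonzero vector $(a_1,\dots,a_s)\in\{0,\dots,q-1\}^s$, and consists of the vertices $(j,a_j)$ with $a_j\ne0$. Let $\operatorname{cov}(H)$ be the least number of vertices meeting all edges, and let $\operatorname{cov}^*(H)$ be the fractional optimum.

**Theorem 1.** *For every $(s,q)$-hypergraph $H$ there is a metric instance $\Gamma(H)$ with unlimited fleets, costs equal to travel times, and $n=m\le q^{O(s\log s)}$, such that*

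$$\frac{B}{16}\operatorname{cov}(H)\le z_{\rm OPT}\le16B\operatorname{cov}(H),\qquad z_{\rm CG}\le16B\operatorname{cov}^*(H).$$

*Here $B>0$ depends only on $s$ and $q$. A randomized algorithm running in time $q^{O(s\log s)}$ computes $B$ and, with probability at least $0.99$, such an instance.*

## 2. CONSTRUCTION OF THE INSTANCES

A vertex in part $j$ will be represented by a family of duties, each costing $O(\lambda_j)$, where $\lambda_1<\dots<\lambda_s$. Duties of different families share trips, so a vehicle can switch between them. We make such switches rare. An expensive duty has too little time to use many of the slow arcs intended for cheap duties. A cheap duty cannot pay for the return journey after using many of the fast arcs intended for expensive ones.

A ratio $q^{\Theta(s)}$ between every two consecutive $\lambda_j$ would make the instance too large. We therefore arrange the parts in a binary tree, and let the duties of nearby parts run together for long stretches. Most ratios can then be much smaller.

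**Parameters.** Take the complete binary tree with leaves $1,\dots,s$ from left to right. For a node $w$, let $|w|$ be the number of leaves in its subtree. Let $P(w)$ be the set of nodes on the path from the root to $w$, including $w$ and excluding the root. Put

$$\Lambda=sq,\qquad M=16s(2q)^{2s},\qquad b_w=16s(2q)^{4|w|}\quad(w\text{ not the root}).$$

For a nonroot node $w$, let $R_w$ be the product of the $b_u$ along a path from $w$ down to a leaf, both ends included. Let $N$ be the value of $R_w$ at a child of the root. For an internal node $w$ with a child $u$, put $g_w=6sh\Lambda R_u$. Define

$$\lambda_1=\Lambda,\qquad\lambda_{j+1}=g_w^2\lambda_j,$$

where $w$ is the lowest common ancestor of $j$ and $j+1$. Let $\alpha_w$ and $\beta_w$ be the least and greatest $\lambda_j$ over the leaves in the subtree of $w$.

**Boxes and Strands.** Each nonroot node $w$ has a *counter* $\omega_w\in\{0,\dots,b_w-1\}$. Let $\mathcal C$ be the set of all counter vectors, and let $[M]=\{0,\dots,M-1\}$. A *box* consists of the *points* $x=(\omega,\xi)\in\mathcal C\times[M]$. We say that $x$ lies *over* $\omega$.

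For each internal node $w$, with left child $u$ and right child $u'$, choose independent uniformly random permutations $\sigma^w_{ik}$ of $[M]$, for $0\le i,k<b_u$. Give the point $x$ an index at each node, starting from the root:

$$\xi_{\rm root}=\xi,\qquad\xi_u=\xi_w,\qquad\xi_{u'}=\sigma^w_{\omega_u\omega_{u'}}(\xi_w).\tag{1}$$

For fixed $\omega$, each map $\xi\mapsto\xi_w$ is a bijection.

Two points belong to the same *$w$-strand* if they have the same index $\xi_w$ and their counters agree outside $P(w)$. Such a strand has exactly one point for each setting of the counters in $P(w)$. The counters of the children of $w$ are constant on it. By (1), every $w$-strand is therefore contained in a single $u$-strand for each descendant $u$ of $w$.

For a leaf $j$, a $j$-strand is called a *leaf strand*. It has $N$ points, and its *label* is $\xi_j\bmod q$. For each $j$ and each label, a box contains

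$$S=\frac{|\mathcal C|M}{Nq}$$

such strands. The *label vector* of a point lists the labels of its $s$ leaf strands.

We now add arcs. For a nonroot node $w$, a *$w$-step* leaves every point at which $\omega_w<b_w-1$ and all other counters in $P(w)$ are at their maxima. It increases $\omega_w$ by one and resets the other counters in $P(w)$ to zero. It preserves the remaining counters and the index $\xi_w$. These rules determine its head, which lies in the same $w$-strand.

The $w$-steps with $w\in P(j)$ thus stay within $j$-strands. They arrange each $j$-strand as a directed path, along which the counters turn as in an odometer. For each $w\in P(j)$, this path has fewer than $R_w$ $w$-steps.

**Times and Positions.** We place the points in the plane, with coordinates called *time* $t$ and *position* $\pi$. For a nonroot node $w$ and a leaf $j$, put

$$v_w=\frac1{hR_w}\left(\frac1{\beta_w},\ \alpha_w\right),\qquad v'_j=\left(\frac1{\lambda_j},\ \lambda_j\right).$$

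Define recursively

$$e_w=v_w+\sum_{u\in P(w)\setminus\{w\}}(b_u-1)e_u,\qquad\text{and set}\quad\varphi(\omega)=\sum_w\omega_we_w.$$

Every $w$-step increases $\varphi$ by exactly $v_w$. Let $d_j=\sum_{u\in P(j)}(b_u-1)e_u$ be the increase along a whole $j$-strand. The set $P(j)$ has $h$ nodes, and each satisfies $\alpha_w\le\lambda_j\le\beta_w$. Counting steps therefore gives $0\le d_j\le v'_j$ in both coordinates. Hence $f_j=d_j+v'_j$ satisfies

$$v'_j\le f_j\le2v'_j.\tag{2}$$

All these vectors lie in the lattice $K^{-1}\mathbb Z^2$, where $K=hN\lambda_s$. Take one copy of the box, always with the same permutations, for each lattice point $z\in[0,1)\times[0,\lambda_s^2)$. There are $Z=K^2\lambda_s^2$ boxes. We put $B=ZS$.

The point $(\omega,\xi)$ of box $z$ has coordinates $(t,\pi)=z+\varphi(\omega)$. Since $\varphi(\omega)\le\sum_jd_j$ and $\sum_j1/\lambda_j\le1$, all times lie in $[0,2)$.

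Whenever boxes $z$ and $z+f_j$ both exist, consider each $j$-strand with a nonzero label in box $z$. Add an arc from its last point to the first point of its copy in box $z+f_j$. This arc is a *$j$-link*, and it increases $(t,\pi)$ by $v'_j$. Every step and every link strictly increases both coordinates.

**Trips, Depots and Costs.** The trips of $\Gamma(H)$ are the points whose label vector is an edge of $H$. Trip $x$ starts and ends at its own site at time $t(x)$. For each trip $x$ there is a depot $D_x$ at a separate site, with the same values of $t$ and $\pi$ as $x$.

For two sites, write $x\preceq y$ if $x=y$, or if both are trips and a directed path of steps and links leads from $x$ to $y$. The path may pass through points that are not trips. Let $F(r)=\lceil\sqrt{\max\{r,0\}}\,\rceil$, and put

$$d(x,y)=\begin{cases}0&\text{if }x\preceq y,\\ \Lambda+F(\pi(x)-\pi(y))&\text{otherwise.}\end{cases}$$

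Both the travel time and the cost from $x$ to $y$ are

$$c_{xy}=t(y)-t(x)+d(x,y).$$

**Proposition 1.** *The instance $\Gamma(H)$ is metric and has $n=m\le q^{O(s\log s)}$. Distinct trips $x,y$ are compatible exactly when $x\preceq y$. A duty with first trip $x$ and last trip $y$ costs at least*

$$2\Lambda+F(\pi(y)-\pi(x)),\tag{3}$$

*with equality if its depot is $D_x$.*

**Proof.** The function $F$ is nondecreasing and subadditive, and $d(x,y)\ge F(\pi(x)-\pi(y))$ for all sites. If $x\not\preceq x''$, then for any $x'$ at least one of $d(x,x')$ and $d(x',x'')$ includes the term $\Lambda$. Thus $d$ satisfies the triangle inequality, and so does $c$. Since $\Lambda\ge4$ and times lie in $[0,2)$, we have $c_{xy}>0$ for $x\ne y$.

The compatibility condition $t(x)+c_{xy}\le t(y)$ is equivalent to $d(x,y)=0$. The time differences cancel around a duty, so its cost from depot $D$ is $d(D,x)+d(y,D)$. This gives (3).

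For the size, note that $\sum_w|w|=O(sh)$ and that the heights of all tree nodes sum to $O(s)$. Also,

$$\log b_w\le\log R_w=O\big((1+\operatorname{height}(w))\log s+|w|\log q\big).$$

Each internal node contributes one factor $g_w^2$ to $\lambda_s$. Therefore the logarithms of $|\mathcal C|$, $M$, $N$, $\lambda_s$ and $Z$ are all $O(s\log s\log q)$. There are $Z|\mathcal C|M$ points. ∎

## 3. ANALYSIS OF THE INSTANCES

We first turn covers of $H$ into schedules.

**Proposition 2.** *For each vertex $(j,a)$, the trips whose $j$th label is $a$ can be covered by duties of total cost at most $16B$.*

**Proof.** The $j$-links join the $j$-strands of label $a$ into disjoint maximal paths. Such a path starts in a box $z$ for which $z-f_j$ is not a box. By (2), the fraction of boxes with this property is at most

$$\frac2{\lambda_j}+\frac{2\lambda_j}{\lambda_s^2}\le\frac4{\lambda_j}.$$

There are thus at most $4B/\lambda_j$ paths.

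The time coordinate of $f_j$ is at least $1/\lambda_j$, so each path meets at most $\lambda_j$ boxes. By (2), its position increases by at most $2\lambda_j^2$. By Proposition 1, its trips, if any, form a duty of cost at most $2\Lambda+\lceil\sqrt2\,\lambda_j\rceil\le4\lambda_j$. ∎

For the converse, give a leaf strand *weight* $1$ if its label is nonzero, and weight $\Lambda$ otherwise. The next result applies to every duty, however it combines the available arcs.

**Proposition 3.** *The trips of a duty of cost $c$ can be covered by leaf strands of total weight at most $4c$.*

**Proof.** Join the consecutive trips of the duty by paths of steps and links. Along the resulting path, time increases by less than $2$. By (3), position increases by at most $c^2$. Consequently,

$$\#\{u\text{-steps}\}\le hR_u\min\{2\beta_u,\ c^2/\alpha_u\},\tag{4}$$

$$\#\{i\text{-links}\}\le\min\{2\lambda_i,\ c^2/\lambda_i\}\le2c.\tag{5}$$

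Choose a leaf $j$ minimizing $|\log(c/\lambda_j)|$. Call an arc *foreign* unless it is a $j$-link or a $u$-step with $u\in P(j)$. Consider a nonroot node $u\notin P(j)$.

Suppose that its subtree lies to the right of $j$. Let $i$ be its leftmost leaf, and let $w$ be the lowest common ancestor of $i-1$ and $i$. The choice of $j$ gives

$$c\le\sqrt{\lambda_j\lambda_i}\le\alpha_u/g_w.$$

Suppose instead that its subtree lies to the left of $j$. Let $i$ be its rightmost leaf, and let $w$ be the lowest common ancestor of $i$ and $i+1$. Then

$$c\ge\sqrt{\lambda_i\lambda_j}\ge g_w\beta_u.$$

In both cases $w$ is a proper ancestor of $u$, so $g_w\ge6sh\Lambda R_u$. The right side of (4) is then at most $2hR_uc/g_w\le c/(3s\Lambda)$. When $u$ is a leaf, the first inequality in (5) gives the same bound for the $u$-links. There are fewer than $3s$ kinds of arcs, so the path has at most $c/\Lambda$ foreign arcs.

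Deleting them leaves at most $1+c/\Lambda$ pieces. A piece without a link lies in one $j$-strand, of weight at most $\Lambda$. A piece with $r\ge1$ links lies in $r+1$ strands with nonzero labels, of total weight at most $r+\Lambda$. By (5), the total weight is at most

$$\Lambda(1+c/\Lambda)+2c\le4c,$$

since $c\ge2\Lambda$. ∎

It remains to show that covering the trips of a box by leaf strands is as expensive as covering $H$. This is where the permutations are used. Put

$$\delta_w=2(4q)^{-|w|},\qquad\eta_w=\frac1{2sq^{|w|}}.$$

If $u$ is a child of $w$, then

$$\delta_w=\delta_u^2/2,\qquad b_u=\frac{32}{\eta_w\delta_u^2}\le M.\tag{6}$$

The following proposition adapts the usual probabilistic argument for two-source extractors (Chor and Goldreich 1988).

**Proposition 4.** *With probability at least $0.99$, the following holds at every internal node $w$. Let $u$ be a child of $w$, and let $b=b_u$. For all sets $X_k,Y_i\subseteq[M]$, $0\le i,k<b$, at most $\eta_wb^2$ pairs $(i,k)$ satisfy*

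$$|X_k|\ge\delta_uM,\qquad|Y_i|\ge\delta_uM,\qquad|\{\xi\in X_k:\sigma^w_{ik}(\xi)\in Y_i\}|<\delta_wM.\tag{7}$$

**Proof.** Fix the sets. When the first two inequalities hold, the last cardinality in (7) is hypergeometric with mean $\mu\ge\delta_u^2M$. It is at most $\mu/2$ with probability at most $e^{-\mu/8}$, by the Chernoff bound for sampling without replacement (Hoeffding 1963).

These events are independent for different pairs. By (6), a given collection of more than $\eta_wb^2$ pairs all satisfy (7) with probability at most

$$\exp(-\eta_wb^2\delta_u^2M/8)=e^{-4bM}.$$

There are at most $2^{2bM+b^2}\le2^{3bM}$ choices of the sets and the collection. The failure probability at $w$ is thus at most $e^{-bM}\le e^{-16s}$. Summing over the $s-1$ internal nodes gives the result. ∎

From now on, assume that the permutations have this property.

**Proposition 5.** *Any family of leaf strands that covers all trips of a box has weight at least $S\operatorname{cov}(H)/4$ in that box.*

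**Proof.** Call the strands in the family *marked*. Let $w$ be a node, and let $a$ assign a label $a_j$ to each leaf in its subtree. Consider the points over $\omega$ whose $j$-strand is unmarked and has label $a_j$, for every such leaf $j$. Let $U_w(\omega,a)\subseteq[M]$ be the set of their indices $\xi_w$.

A $w$-strand lies in a single $j$-strand for each of these leaves. Hence $U_w(\omega,a)$ does not depend on the counters in $P(w)$. If $w$ has children $u,u'$, then (1) gives

$$U_w(\omega,a)=\{\xi\in U_u(\omega,a):\sigma^w_{\omega_u\omega_{u'}}(\xi)\in U_{u'}(\omega,a)\},$$

where $a$ is restricted to the appropriate subtree.

Say that $(w,a)$ *fails* at $\omega$ if both sets on the right have size at least $\delta_uM$, while $|U_w(\omega,a)|<\delta_wM$. Fix all counters except $i=\omega_u$ and $k=\omega_{u'}$. Then $U_u$ depends only on $k$, and $U_{u'}$ depends only on $i$. By Proposition 4, $(w,a)$ fails on at most a fraction $\eta_w$ of $\mathcal C$. There are $s-1$ internal nodes, and $q^{|w|}$ choices of $a$ at $w$. Thus at least half of the vectors $\omega$ have no failure.

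Fix such an $\omega$. For each leaf $j$ and each label $l\in\{0,\dots,q-1\}$, exactly $M/q$ of the $j$-strands with a point over $\omega$ have label $l$. Call $(j,l)$ *heavy* if more than half of them are marked.

Suppose that some edge $(a_1,\dots,a_s)$ of $H$ has no heavy pair $(j,a_j)$. Then $|U_j(\omega,a)|\ge M/(2q)=\delta_jM$ at every leaf. Since there is no failure, induction gives $|U_w(\omega,a)|\ge\delta_wM$ at every node. In particular, the set at the root is nonempty. It yields a trip that lies on no marked strand, a contradiction.

Hence either some pair $(j,0)$ is heavy, or the heavy pairs form a vertex cover of $H$. Since $\Lambda\ge\operatorname{cov}(H)$, in both cases the marked strands with a point over $\omega$ weigh at least $\operatorname{cov}(H)M/(2q)$.

Sum this bound over the vectors without failure. Each strand is counted at most $N$ times, so the total weight is at least

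$$\frac1N\cdot\frac{|\mathcal C|}2\cdot\frac{M\operatorname{cov}(H)}{2q}=\frac S4\operatorname{cov}(H).\qquad∎$$

**Proof of Theorem 1.** Given an integer or fractional cover of $H$, use the duties of Proposition 2 for each vertex, with the value of that vertex as their multiplier. The label vector of every trip is an edge, so all trips are covered. This proves both upper bounds.

Applying Proposition 3 to an optimal schedule covers all trips by leaf strands of weight at most $4z_{\rm OPT}$. Applying Proposition 5 to each of the $Z$ boxes gives $4z_{\rm OPT}\ge B\operatorname{cov}(H)/4$.

The construction takes time polynomial in the number of points. Propositions 1 and 4 give the remaining assertions. ∎

## 4. WORST-CASE ANALYSIS

We first apply Theorem 1 to a standard bad example for set covering.

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $m$, some metric instance with unlimited fleets, at most $m$ depots and at most $m$ trips satisfies*

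$$\frac{z_{\rm OPT}}{z_{\rm CG}}\ge\gamma\,\frac{\log m}{\log\log m}.$$

**Proof.** Take $q=2$, and let the edges of $H$ be all vectors with exactly $s/2$ ones. A cover omits fewer than $s/2$ vertices, so $\operatorname{cov}(H)>s/2$. Giving every vertex the value $2/s$ shows that $\operatorname{cov}^*(H)\le2$.

Theorem 1 gives $z_{\rm OPT}/z_{\rm CG}\ge s/1024$, with at most $2^{Cs\log s}$ trips and depots for an absolute constant $C$. Choose the largest power of two $s$ such that $2^{Cs\log s}\le m$. ∎

The assignment and additive bounds never exceed $z_{\rm CG}$ (Ribeiro and Soumis, Theorems 2 and 3), so they do no better on these instances. We next show that stronger polynomial-time relaxations are unlikely to do much better in the worst case.

**Theorem 3.** *Let $0<\varepsilon<1$ and $C>0$. Suppose that a polynomial-time algorithm computes, for every metric instance with unlimited fleets and $m\ge2$, a number $z$ such that*

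$$z\le z_{\rm OPT}\le C(\log m)^{1-\varepsilon}z.$$

*Then every problem in NP has a bounded-error randomized algorithm running in quasi-polynomial time.*

**Proof.** We use the following consequence of the main theorem of Dinur et al. (2005). For each fixed $k\ge4$, given a $k$-uniform hypergraph $H_0$ and a number $\theta>0$, it is NP-hard to distinguish $\operatorname{cov}(H_0)\le\theta$ from $\operatorname{cov}(H_0)\ge(k-2)\theta$. Take $k$ to be a power of two, put $G=2k$, and let $\nu$ be the number of vertices of $H_0$.

First form a hypergraph $H_1$ with $G$ parts, each a copy of the vertex set of $H_0$. Its edges are obtained by placing the vertices of an edge of $H_0$ in distinct parts, in all possible ways. Then

$$k\operatorname{cov}(H_0)\le\operatorname{cov}(H_1)\le2k\operatorname{cov}(H_0).\tag{8}$$

For the upper bound, take all copies of a cover. For the lower bound, consider a cover of $H_1$. The vertices of $H_0$ with more than $k$ selected copies cover $H_0$. Otherwise, each vertex of some edge would have at least $k$ unselected copies, and we could choose such copies in distinct parts one at a time.

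Next we amplify the gap by the usual composition of covering problems. The hypergraph $H_{d+1}$ has vertex set $V(H_1)\times V(H_d)$. Its edges are the sets $\bigcup_{v\in e}(\{v\}\times f_v)$, where $e$ is an edge of $H_1$ and each $f_v$ is an edge of $H_d$. A set covers $H_{d+1}$ exactly when the vertices $v$ at which its section covers $H_d$ form a cover of $H_1$. Therefore

$$\operatorname{cov}(H_d)=\operatorname{cov}(H_1)^d.$$

Classifying vertices by their sequences of parts shows that $H_d$ is an $(s,q)$-hypergraph with $s=G^d$ and $q=\nu^d+1$.

By (8), the two cases give ranges for $\operatorname{cov}(H_1)$ separated by a factor $(k-2)/2\ge G/8$. By Theorem 1, they give known ranges for the optimum of $\Gamma(H_d)$ separated by a factor at least

$$\frac{(G/8)^d}{256}=\frac{s^{1-3/\log_2G}}{256}.\tag{9}$$

Fix the constants $G$ and $A$ so large that $1-3/\log_2G>(1-\varepsilon)(1+1/A)$. Let $d$ be the least positive integer with $G^d\ge(\log\nu)^A$. The whole construction then takes quasi-polynomial time in $\nu$, and

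$$\log m=O(s\log s\cdot d\log\nu)=O(s^{1+1/A}\log^2s).$$

For large $\nu$, the factor (9) exceeds $C(\log m)^{1-\varepsilon}$. The assumed algorithm thus distinguishes the two cases whenever the randomized construction succeeds. ∎

## 5. A ROUNDING APPROACH

Theorem 2 is already within a factor $O(\log\log n)$ of the set covering guarantee $1+\ln n$. We now show that it is also nearly tight in terms of the number of depots alone. We move fractional duties between depots until each trip is fully covered from a single depot. The argument uses the exponential shifts of Miller, Peng and Xu (2013), together with a telescoping sum over scales in the spirit of Fakcharoenphol, Rao and Talwar (2004).

**Theorem 4.** *Every metric instance with unlimited fleets satisfies*

$$z_{\rm OPT}\le(256\ln m+288)\,z_{\rm CG}.$$

**Proof.** Adding the same positive number to all $c_{uv}$ with $u\ne v$ preserves the triangle inequality. By continuity, we may assume that all duties have positive cost.

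Let $y$ be an optimal solution of the linear relaxation, and consider only the duties in its support. Let $D(p)$ be the depot of $p$. Let $\ell_p$ be the integer power of two with $c_p\le\ell_p<2c_p$. The round-trip cost $\rho(u,v)=c_{uv}+c_{vu}$ is symmetric and satisfies the triangle inequality. Every trip $v$ of $p$ has $\rho(D(p),v)\le\ell_p$.

We proceed in independent rounds $i=1,2,\dots$. In each round, draw independent exponential variables $E_k$ of mean one, one for each depot, and put $L_i=32\max_kE_k+4$. The *score* of depot $k$ at a trip or depot $u$ and a scale $\ell$ is

$$E_k-\frac{\rho(k,u)}{16\ell}.$$

A duty $p$ not yet settled is *settled at* $k$ if the score of $k$ at $(D(p),\ell_p)$ exceeds all other scores by at least $3/16$.

For every real $x$ we have $\Pr(E_k\ge x+3/16)\ge e^{-3/16}\Pr(E_k\ge x)$. Conditioning on the other variables and summing over $k$ shows that a round settles $p$ with probability at least $e^{-3/16}>3/4$. Almost surely, every duty is eventually settled.

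If $p$ is settled at $k$ in round $i$, put

$$T_p=1+\frac{\rho(k,D(p))}{\ell_p}.$$

Move $p$ to depot $k$ and give it the value $2^iL_iy_p/T_p$. The moved duty costs at most $c_p+\rho(k,D(p))\le2c_pT_p$.

The variable $L_i$ is independent of the earlier rounds, and $\mathbb E\max_kE_k\le1+\ln m$. The expected cost of the new fractional solution is therefore at most

$$\sum_pc_py_p\sum_{i\ge1}4^{1-i}\,2^{i+1}(32\ln m+36)=(256\ln m+288)\,z_{\rm CG}.\tag{10}$$

Now fix a trip $v$ and a round $i$ in which some duty through $v$ is settled. For each depot receiving such a duty in this round, choose one with the largest $T_p$. Moving from $D(p)$ to $v$ changes every score at scale $\ell_p$ by at most $1/16$. The receiving depot therefore leads at $(v,\ell_p)$ by at least $1/16$. In particular, the chosen duties have distinct scales.

List these scales as $\ell_1<\dots<\ell_r$. Let $k_a$ and $T_a$ be the corresponding depots and values of $T_p$, and let $\mu_a$ be the score of $k_a$ at $(v,\ell_a)$. We have $T_a\le2+\rho(k_a,v)/\ell_a$. Comparing with the original depot of the first duty gives $\mu_1\ge-1/16$.

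Since $\ell_{a+1}\ge2\ell_a$, comparing $k_{a+1}$ with $k_a$ at scale $\ell_{a+1}$ gives

$$\mu_{a+1}\ge\mu_a+\frac{\rho(k_a,v)}{32\ell_a}+\frac1{16}\ge\mu_a+\frac{T_a}{32}.$$

At the last scale,

$$\max_kE_k\ge\mu_r+\frac{\rho(k_r,v)}{16\ell_r}\ge\mu_r+\frac{T_r}{32}-\frac1{16}.$$

Adding these inequalities yields

$$T_1+\dots+T_r\le L_i.\tag{11}$$

The duties through $v$ have total $y$-value one. Hence in some round $i$ those settled have total value at least $2^{-i}$. By (11), some depot $k_a$ receives at least $2^{-i}T_a/L_i$ of this value. After rescaling, its duties through $v$ have total value at least one. Assign $v$ to this depot.

The duties moved to a given depot now form a circulation that sends at least one unit through each trip assigned to it. By the integrality of minimum cost flows with integer lower bounds, some integer circulation does the same at no greater cost. Compatibility is acyclic, so this circulation decomposes into duties of that depot. Together these duties cover all trips, and (10) proves the theorem. ∎

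## 6. CONCLUSIONS

For metric instances with unlimited fleets, the worst-case ratio between the optimum and the column generation bound lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. The same estimates hold with the number of trips in place of $m$.

In our instances, every set of pairwise compatible trips can be performed by one vehicle from any depot. This property, even together with the triangle inequality, thus improves the general set covering guarantee by at most a factor $O(\log\log n)$. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time bound improves the exponent of the logarithm.

The lower bounds require asymmetry, since the factor two of Ribeiro and Soumis applies under symmetric travel times. Our instances are also very large, and their duty costs span many orders of magnitude. They say nothing against the observed quality of the bound in urban transit, but they show that a proof of that quality needs further assumptions on the data. The remaining factor $\log\log m$ is open, as is the worst case when all duties in the fractional solution have comparable costs.
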